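# CONSISTENT NONPARAMETRIC TESTS OF CONDITIONAL HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sample from the distribution of $(X,Y)$ is to be used to decide whether the conditional distribution of $Y$ given $X$ lies almost surely in a prescribed set $\mathcal F$. Nothing is assumed about the distribution of $X$ or about how the conditional distribution varies with $X$. It is shown that if some sequence of measurable tests is consistent, then some consistent sequence has level $\alpha$ at every sample size. When the possible conditional distributions are dominated, or when $\mathcal F$ is weakly closed, consistent tests exist if and only if $\mathcal F$ is described by countably many inequalities on expectations of bounded functions. In the dominated case a single test built from nearest neighbor weights attains, in probability, the largest possible Bahadur slope against every alternative for which $X$ has no atoms. For a model closed under mixtures, a weakly continuous conditional quantity can be tested consistently for constancy in $X$ if and only if its level sets are convex. In particular there is no consistent test of homoscedasticity, of conditional normality, or of conditional independence. The last statement remains true for continuous densities bounded away from zero on the unit cube.

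*AMS subject classifications.* Primary 62G10; Secondary 62G08, 62G20.

*Key words and phrases.* Conditional distribution, consistent test, conditional independence, moment inequalities, Bahadur efficiency, nearest neighbor weights.

**1. Introduction.** Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ with values in $\mathbb R^d\times\mathbb R^{d'}$. Stone (1977) proved that conditional expectations of $Y$ given $X$ can be estimated consistently whatever the distribution of $X$ and however irregular the regression function. He deduced similar results for conditional variances, correlations, quantiles and Bayes rules.

Such estimates are often wanted in order to answer a qualitative question. Does the conditional variance depend on $X$? Are two responses independent once $X$ is given? Can a predictor be dropped? A consistent estimator does not settle these questions. One must still decide whether a small estimated effect is zero, and no rate of convergence is available from which to set a threshold. The purpose of this paper is to find out which questions of this kind can be answered in the generality of Stone's theorem.

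Let $\mathcal M$ be the set of distributions on $\mathbb R^{d'}$, with the Borel sets of the weak topology. Write $Pg=\int g\,dP$, and let $\|P-Q\|=\sup_A|P(A)-Q(A)|$ be the variation distance. A *kernel* is a Borel map $K:\mathbb R^d\to\mathcal M$. The law $L$ of $(X,Y)$ is determined by the distribution $\mu$ of $X$, called the *design*, and a kernel $K$ such that $K(X)$ is the conditional distribution of $Y$ given $X$.

Fix Borel sets $\emptyset\ne\mathcal F\subset\mathcal P\subset\mathcal M$. The *model* consists of all laws such that $K(X)\in\mathcal P$ almost surely. A law in the model is *null* if
$$K(X)\in\mathcal F\quad\text{almost surely},$$
and otherwise it is an *alternative*. A *test* $\phi_n$ is any Borel function of the first $n$ observations with values in $[0,1]$. Its rejection probability is denoted by $\pi_n(L)$, or by $\pi_n(K)$ when the design is fixed. A sequence of tests is *consistent* if $\pi_n(L)\to0$ for every null law and $\pi_n(L)\to1$ for every alternative. No uniformity is required. If such a sequence exists, $\mathcal F$ is said to be *testable*.

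For hypotheses about an unconditional distribution, consistency is a much weaker requirement than control of the level. Theorem 1 in Section 2 shows that for conditional hypotheses the two are attainable in exactly the same cases. Theorems 2 and 3 identify these cases by a convexity condition. The condition is always necessary. It is sufficient if $\mathcal P$ is dominated or $\mathcal F$ is weakly closed, and its sufficiency in the remaining cases is not claimed. Section 3 uses Stone's weights to construct a test which, in dominated models with nonatomic design, is asymptotically optimal against all alternatives at once.

Section 4 shows that for connected hypotheses satisfying mild topological conditions, it does not help to know that $K$ is continuous. One consequence is that conditional independence cannot be tested consistently by any measurable procedure. This question was recorded as open by Boeken, Skapinakis, Genin and Mooij (2026), who answered it for tests with open decision regions. Section 5 treats the conditional quantities studied by Stone, and Section 6 shows that a second response at each $X_i$ makes every weakly closed hypothesis testable. Earlier work is discussed in Section 7. The theorems are proved in Sections 8–13.

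**2. Testable hypotheses.** The first result requires no condition on $\mathcal P$ or $\mathcal F$. It is proved in Section 8.

THEOREM 1. *If $\mathcal F$ is testable and $0<\alpha<1$, there is a consistent sequence of tests such that $\pi_n(L)\le\alpha$ for every $n$ and every null law $L$.*

A *mixture* of members of a Borel set $\mathcal S\subset\mathcal M$ is a distribution $\int P\,\Lambda(dP)$, where $\Lambda$ is a probability measure carried by $\mathcal S$. The *hull* of $\mathcal S$ is the closure in variation distance of the set of these mixtures. It is convex. Throughout the paper $\mathcal C$ denotes the hull of $\mathcal F$.

The next result, proved in Section 9, is the source of most of the negative conclusions below. It applies even when the design is known.

THEOREM 2. *Fix a nonatomic design $\mu$ and a sequence of tests such that $\limsup_n\pi_n(K)\le\alpha$ for every kernel $K$ with values in $\mathcal F$. Let $\delta>0$. Then there are a kernel $K_0$ with values in $\mathcal F$, an $\varepsilon>0$ and an integer $N$ with the following property. If $Q\in\mathcal C$, if $J$ is a Borel set with $\mu(J)\le\varepsilon$, and if $K^*$ equals $Q$ on $J$ and $K_0$ off $J$, then*
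$$\pi_n(K^*)\le\alpha+\delta\qquad\text{for all }n\ge N.$$

Thus if $\mathcal C$ contains a member of $\mathcal P\setminus\mathcal F$, every test of pointwise asymptotic level $\alpha$ has a fixed alternative against which its power is eventually at most $\alpha+\delta$.

Consider the following two conditions.

(D) All members of $\mathcal P$ have densities with respect to one $\sigma$-finite measure $\nu$.

(W) $\mathcal F$ is weakly closed in $\mathcal M$.

THEOREM 3. *Suppose that (D) or (W) holds. Then the following statements are equivalent.*

(i) *$\mathcal F$ is testable.*

(ii) *There are a nonatomic design $\mu$, constants $\alpha<\beta$ and a sequence of tests such that, among laws with design $\mu$, $\limsup_n\pi_n\le\alpha$ for every null law and $\limsup_n\pi_n\ge\beta$ for every alternative.*

(iii) *$\mathcal P\cap\mathcal C=\mathcal F$.*

(iv) *There are bounded Borel functions $g_1,g_2,\dots$ such that*
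$$\mathcal F=\{P\in\mathcal P:\ Pg_j\le0\text{ for all }j\}.$$

*The implications* (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) *hold without (D) or (W).*

This is proved in Section 10. For the two largest models it takes a simple form.

COROLLARY 1. *If $\mathcal P=\mathcal M$, a weakly closed set $\mathcal F$ is testable if and only if it is convex. If $\mathcal P$ consists of all distributions having a density with respect to $\nu$, a Borel set $\mathcal F$ is testable if and only if it is convex and closed in variation distance.*

**3. Tests based on weights.** Let $W_{ni}(x)=W_{ni}(x,X_1,\dots,X_n)$, $1\le i\le n$, be a weight function. Call the sequence $\{W_n\}$ *consistent* for a design if
$$E\Big|\sum_iW_{ni}(X)g(Y_i)-E(g(Y)\mid X)\Big|\to0\tag{1}$$
for every law with that design and every bounded Borel $g$. Weights that are consistent in Stone's sense have this property. By Corollary 3 of Stone (1977), the uniform $k_n$-nearest neighbor weights are consistent for every design if $k_n\to\infty$ and $k_n/n\to0$.

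A *bet* is a positive Borel function $e$ on $\mathbb R^{d'}$ such that $\log e$ is bounded and $Pe\le1$ for all $P\in\mathcal F$. Let $e_1\equiv1,e_2,e_3,\dots$ be bets. For $n\ge k$ let $a_{nk}(x)$ be the least $a\le k$ which maximizes
$$\sum_iW_{ni}(x)\log e_a(Y_i).$$
For $n<k$ put $a_{nk}(x)=1$. In Stone's terminology, $a_{nk}$ is an approximate Bayes rule for the loss $-\log e_a(y)$. Set
$$M_n^{(k)}=\prod_{j=1}^ne_{a_{j-1,k}(X_j)}(Y_j),\qquad M_n=\sum_{k\ge1}2^{-k}M^{(k)}_n.\tag{2}$$

Under a null law, each factor in (2) has conditional mean at most one given $X_j$ and the earlier observations. So $M_n$ is a nonnegative supermartingale starting at one, and
$$\Pr\big(\sup\nolimits_nM_n\ge1/\alpha\big)\le\alpha.\tag{3}$$
In particular $1/M_n$ is a *$p$-value*, that is, a statistic $p_n$ such that $\Pr(p_n\le t)\le t$ for all $t>0$ under every null law.

Let $D(P\,\|\,Q)$ denote Kullback–Leibler information, and put
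$$I(P)=\inf_{Q\in\mathcal C}D(P\,\|\,Q),\qquad\Gamma=E\,I(K(X))\in[0,\infty].$$
By Pinsker's inequality, $\Gamma=0$ if and only if $K(X)\in\mathcal C$ almost surely. The following result is proved in Section 11.

THEOREM 4. *Suppose that (D) holds.*

(a) *There is a sequence of bets, depending only on $\mathcal F$ and $\nu$, such that*
$$n^{-1}\log M_n\to\Gamma\quad\text{in probability}$$
*for every law in the model and every sequence of weights consistent for its design.*

(b) *Let $L$ be a law in the model with nonatomic design $\mu$. Let $p_n$ be any statistics such that $\Pr(p_n\le t)\le t$ for all $t>0$ under every null law with design $\mu$. Then under $L$*
$$\limsup_n\,(-n^{-1}\log p_n)\le\Gamma\quad\text{almost surely}.$$

With nearest neighbor weights, therefore, one test attains the largest possible Bahadur slope $2\Gamma$ against every alternative with nonatomic design. A statistician who was told both the design and the alternative could not obtain a larger slope. The relevant distance is the one to the hull of $\mathcal F$, and it can be zero when the distance to $\mathcal F$ is large.

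**4. Continuous conditional distributions.** The kernels behind Theorem 2 are discontinuous. The next result, proved in Section 12, shows that for most hypotheses of interest this is not essential. All topological terms in it refer to variation distance.

THEOREM 5. *Let $X$ be uniform on $[0,1]$ and let $\mathcal P$ be convex. Suppose that $\mathcal F$ is closed in $\mathcal M$, connected and locally path connected, but not convex. If a sequence of tests satisfies $\limsup_n\pi_n(K)\le\alpha$ for every continuous null kernel, then for each $\delta>0$ there is a continuous alternative kernel $K^*$ with $\limsup_n\pi_n(K^*)\le\alpha+\delta$.*

To apply this, write $Y=(U,V)$ and $\ell(u)=2u-1$. Let $\mathcal P$ consist of the densities
$$1+a\,\ell(u)+b\,\ell(v)+c\,\ell(u)\ell(v),\qquad|a|,|b|,|c|\le\tfrac14,$$
on the unit square. The coordinates are independent exactly when $c=ab$. Since
$$E(V\mid U=u)=\frac12+\frac16\cdot\frac{b+c\,\ell(u)}{1+a\,\ell(u)},$$
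this is also the condition for the regression of $V$ on $U$ to be constant. The set $\{c=ab\}$ is homeomorphic to a square and is not convex. A kernel is continuous exactly when $a$, $b$ and $c$ are continuous functions of $x$. Theorem 5 now gives the following result.

COROLLARY 2. *Let $(X,U,V)$ be known to have a continuous density on $[0,1]^3$ with values in $[\frac14,\frac74]$. No sequence of measurable tests is consistent for the hypothesis that $U$ and $V$ are conditionally independent given $X$. No such sequence is consistent for the hypothesis $E(V\mid X,U)=E(V\mid X)$. In both cases, pointwise asymptotic level $\alpha<1$ is already incompatible with power tending to one against all alternatives.*

So although the regression function can always be estimated consistently, the set of predictors on which it depends cannot.

**5. Conditional quantities.** In the examples below, testability follows from (iv) of Theorem 3, and its failure follows from (iii).

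EXAMPLE 1 (location). If $Y$ takes values in a known bounded interval, the hypotheses $E(Y\mid X)=0$ and $E(Y\mid X)\ge0$ are testable. For arbitrary real $Y$, the hypothesis that zero is a conditional median is testable.

EXAMPLE 2 (second order quantities). Let $0\le Y\le1$ and $0<s<\frac14$. The hypothesis $\operatorname{Var}(Y\mid X)\ge s$ is testable, since it says that $E((Y-t)^2\mid X)\ge s$ for all rational $t$. The hypotheses $\operatorname{Var}(Y\mid X)\le s$ and $\operatorname{Var}(Y\mid X)=s$ are not testable, since mixing distributions with different means increases the variance.

EXAMPLE 3 (distributional form). Let $\mathcal P=\mathcal M$. The hypothesis that $Y$ is conditionally normal, with unspecified mean and variance functions, is not testable. Neither is the hypothesis that $Y$ is conditionally Poisson, nor the hypothesis that $Y$ is a function of $X$. None of these sets is convex.

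EXAMPLE 4 (overlap). Let $Y$ be binary, put $\eta(X)=\Pr(Y=1\mid X)$, and let $0<s<\frac12$. The hypothesis $s\le\eta(X)\le1-s$ is testable. The hypothesis $0<\eta(X)<1$ is not.

Often the question is whether a conditional quantity depends on $X$ at all. Given $T:\mathcal P\to\mathbb R^q$, call a law in the model null if $T(K(X))$ is almost surely equal to some unspecified constant. The next result is proved in Section 13.

THEOREM 6. *Suppose that $\mathcal P$ contains all mixtures of its members and that $T$ is weakly continuous on $\mathcal P$. There is a consistent sequence of tests of the hypothesis that $T(K(X))$ is constant if and only if every level set $\{P\in\mathcal P:T(P)=t\}$ is convex. In that case the tests can be chosen so that $\pi_n\le n^{-1/4}$ under every null law.*

For distributions on $[0,1]$, constancy of the conditional mean can be tested, and so can joint constancy of the mean and variance. Constancy of the variance alone cannot. For distributions on $\mathbb R$ with strictly increasing distribution functions, constancy of a conditional quantile can be tested. For distributions whose support is the unit square, constancy of the conditional correlation cannot.

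A quantity which is the unique Bayes action for some loss function has convex level sets (Osband (1985), Gneiting (2011)). For continuous real quantities the converse holds under regularity conditions (Steinwart, Pasin, Williamson and Zhang (2014)). Theorem 6 thus separates the Bayes rules in Stone's paper from his second order quantities. Both kinds can be estimated, but of his examples only the first kind can be tested for dependence on $X$.

**6. Replicated responses.** Suppose that each observation is a triple $(X,Y,Y')$, where $Y$ and $Y'$ are conditionally independent given $X$ and have the same conditional distribution $K(X)$. This is the problem of Section 1 for the model $\{P\otimes P:P\in\mathcal P\}$.

Choose continuous functions $f_1\equiv1,f_2,f_3,\dots$ from $\mathbb R^{d'}$ to $[0,1]$ which determine weak convergence in $\mathcal M$. Then
$$\rho(P,Q)^2=\sum_j2^{-j}(Pf_j-Qf_j)^2$$
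defines a metric for the weak topology. Moreover $\rho(P,Q)^2=(P\otimes P)h_Q$, where
$$h_Q(y,y')=\sum_j2^{-j}(f_j(y)-Qf_j)(f_j(y')-Qf_j).$$
The complement of a weakly closed set $\mathcal F$ is a countable union of open balls, with centers $Q_i$ and radii $r_i$, say. Hence $P\in\mathcal F$ if and only if $(P\otimes P)(r_i^2-h_{Q_i})\le0$ for all $i$. This is (iv) of Theorem 3.

COROLLARY 3. *With two conditionally independent and identically distributed responses at each $X_i$, every weakly closed $\mathcal F$ is testable. The tests can be chosen to have level $\alpha$ at every sample size.*

This covers conditional independence, and conditional normality if zero variance is allowed.

**7. Related work.** General criteria for the existence of consistent procedures go back to Le Cam and Schwartz (1960). Dembo and Peres (1994) showed that two hypotheses can be distinguished if both are $F_\sigma$ sets in the weak topology of their union. They proved the converse for densities satisfying an integrability condition, using Baire's theorem. Boeken, Skapinakis, Genin and Mooij (2026) obtained the converse without that condition for tests with open decision regions, and showed that for such tests control of the level corresponds to a closed null hypothesis. The use of Baire's theorem below follows this line of work. What is new is that for conditional hypotheses the distinction between consistency and level control disappears, and that the criterion becomes convexity of $\mathcal F$.

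Györfi and Walk (2012) proposed a universally consistent test of conditional independence, but Neykov, Balakrishnan and Wasserman (2021) found an error in the proof. Shah and Peters (2020) proved that a test which has level $\alpha$ uniformly over this hypothesis has power at most $\alpha$. Their result does not by itself exclude pointwise consistency. Boeken et al. excluded it for tests with open decision regions, on general Polish spaces, and showed that an equicontinuity assumption restores testability. Corollary 2 applies to all measurable tests and shows that continuity alone is not enough.

The random kernels in Proposition 1 are a familiar device. Related constructions appear in Shah and Peters (2020) and in Barber (2020). The role of convex hulls in tests of uniform level goes back to Kraft (1955).

Consistent tests of conditional moment restrictions were given by Bierens (1990) and Andrews and Shi (2013), among others. The implication (iv) $\Rightarrow$ (i) is therefore not surprising, and the main content of Theorem 3 is its converse. Supermartingale tests of the form (2) are studied by Grünwald, de Heide and Koolen (2024) and Shekhar and Ramdas (2024). Achieving an optimal growth rate by estimating conditional distributions is the theme of Algoet (1992).

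Proposition 3 is a form of the duality between bets and reverse information projections, treated in general by Larsson, Ramdas and Ruf (2025). A proof of the version needed here is included. The change of measure in Theorem 4(b) is that of Bahadur (1971) and Raghavachari (1970). Pairs of responses were used to measure the error of an estimated conditional distribution by Johnson, Tarlow, Duvenaud and Maddison (2024).

**8. Proof of Theorem 1.** The following inequality is used here and later:
$$|\pi_n(L)-\pi_n(L')|\le n\|L-L'\|.\tag{4}$$
If $L$ and $L'$ have the same design $\mu$ and kernels $K$ and $K'$, then $\|L-L'\|\le\int\|K-K'\|\,d\mu$.

Let $B_1,B_2,\dots$ be disjoint open cubes in $\mathbb R^d$, and let $\sigma_k$ be a homeomorphism of $\mathbb R^d$ onto $B_k$. If $L$ is the law of $(X,Y)$, write $\sigma_kL$ for the law of $(\sigma_k(X),Y)$. Consider a finite or countable mixture of laws $\sigma_kL^{(k)}$, with distinct indices $k$ and positive weights. It is in the model if each $L^{(k)}$ is, and it is null if and only if each $L^{(k)}$ is null.

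Fix a consistent sequence of tests. It will be shown that there are an integer $k$, a null law $L_0$ with design carried by $B_1\cup\dots\cup B_k$, an $\varepsilon\in(0,1)$ and an integer $N$ such that
$$\pi_n\big((1-\varepsilon)L_0+\varepsilon\,\sigma_{k+1}L\big)\le\tfrac12\quad\text{for all null }L\text{ and all }n\ge N.\tag{5}$$

Suppose not. Let $L_1$ be a null law with design carried by $B_1$, and let $n_1=1$. Given $L_k$ and $n_k$, put $\varepsilon_k=2^{-k-2}/n_k$. Since (5) fails, there are a null law $L$ and an integer $n_{k+1}>n_k$ such that
$$L_{k+1}=(1-\varepsilon_k)L_k+\varepsilon_k\,\sigma_{k+1}L$$
satisfies $\pi_{n_{k+1}}(L_{k+1})>\frac12$.

The laws $L_k$ converge in variation to a mixture $L_\infty$ of the kind described above, so $L_\infty$ is null. Also
$$\|L_\infty-L_k\|\le\sum_{j\ge k}\varepsilon_j\le2^{-k-1}/n_k.$$
By (4), $\pi_{n_k}(L_\infty)\ge\frac14$ for all $k\ge2$. This contradicts consistency, and (5) is established.

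Now transform the observations independently. With probability $\varepsilon$ replace $(X_i,Y_i)$ by $(\sigma_{k+1}(X_i),Y_i)$, and otherwise replace it by a simulated draw from $L_0$. Apply $\phi_n$ to the result and average over the simulation. This defines a test $\psi_n$ whose rejection probability under $L$ is the left side of (5). The sequence $\{\psi_n\}$ is consistent, and it has level $\frac12$ for $n\ge N$.

Choose $m$ with $2^{-m}\le\alpha$. For $n\ge mN$, use the product of the values of $\psi_{\lfloor n/m\rfloor}$ on $m$ disjoint blocks of the sample. For $n<mN$, accept. These tests have the required properties. $\square$

**9. Proof of Theorem 2.**

PROPOSITION 1. *Let $\mu$ be nonatomic, and let $J\subset\mathbb R^d$ and $\emptyset\ne\mathcal S\subset\mathcal M$ be Borel sets. Suppose that a kernel $K$ maps $J$ into a subset of the hull of $\mathcal S$ which is separable in variation distance. Let $\phi_n$ be a test and let $\eta>0$. Then there is a kernel $K'$ which equals $K$ off $J$, takes finitely many values on $J$, all in $\mathcal S$, and satisfies*
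$$\pi_n(K')\ge\pi_n(K)-\eta.$$

PROOF. By separability there are mixtures $Q_1,Q_2,\dots$ of members of $\mathcal S$ such that each $K(x)$, $x\in J$, is within $\eta/4n$ of one of them. Replace $K(x)$ by the first such mixture. A further change on a set of measure at most $\eta/4n$ leaves only finitely many values on $J$. By (4), these changes alter $\pi_n$ by at most $\eta/2$.

It therefore suffices to prove the result, with $\eta/2$ in place of $\eta$, when $J$ is the disjoint union of $J_1,\dots,J_r$ and $K=\int P\,\Lambda_j(dP)$ on $J_j$, with $\Lambda_j$ carried by $\mathcal S$.

Cut each $J_j$ into finitely many Borel pieces of measure at most $1/m$. Give each piece of $J_j$ a value drawn from $\Lambda_j$, independently for different pieces. This defines a random kernel $K'$. Draw a sample of size $n$ from the corresponding law.

The probability that two of the $X_i$ fall in the same piece is at most $n^2/m$. Condition on values of $X_1,\dots,X_n$ for which this does not happen, and average over $K'$. The responses are then independent with distributions $K(X_1),\dots,K(X_n)$. Hence
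$$E\pi_n(K')\ge\pi_n(K)-n^2/m.$$
For $m$ large, some realization of $K'$ has the required property. $\square$

PROOF OF THEOREM 2. Let $\mathcal K$ be the set of kernels with values in $\mathcal F$, identified when they agree almost everywhere. Give it the metric $\mu(K\ne K')$.

This space is complete. Indeed, a Cauchy sequence has a subsequence with $\sum_j\mu(K_j\ne K_{j+1})<\infty$. By the Borel–Cantelli lemma, $K_j(x)$ is eventually constant for almost every $x$, and the eventual value defines the limit.

By (4), each $\pi_n$ is continuous on $\mathcal K$. The sets
$$\mathcal K_N=\{K\in\mathcal K:\ \pi_n(K)\le\alpha+\delta\text{ for all }n\ge N\}$$
are therefore closed, and by hypothesis they cover $\mathcal K$. By Baire's theorem some $\mathcal K_N$ contains a closed ball, with center $K_0$ and radius $\varepsilon>0$, say.

Let $K^*$ be as in the theorem, and fix $n\ge N$ and $\eta>0$. Proposition 1 with $\mathcal S=\mathcal F$ gives a kernel $K'\in\mathcal K$ which equals $K_0$ off $J$ and satisfies $\pi_n(K^*)\le\pi_n(K')+\eta$. Since $\mu(J)\le\varepsilon$, the kernel $K'$ lies in $\mathcal K_N$. Thus $\pi_n(K^*)\le\alpha+\delta+\eta$. Let $\eta\to0$. $\square$

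**10. Proof of Theorem 3.** Given bets $e_1\equiv1,e_2,\dots$ and a law with design $\mu$ and kernel $K$, put
$$m_a(x)=K(x)\log e_a,\qquad\Gamma_k=\int\max_{a\le k}m_a\,d\mu.$$

PROPOSITION 2. *If $\{W_n\}$ is consistent for $\mu$, then $n^{-1}\log M_n^{(k)}\to\Gamma_k$ in probability for each $k$.*

PROOF. Put $\hat m_{na}(x)=\sum_iW_{ni}(x)\log e_a(Y_i)$. Given the first $n\ge k$ observations, the conditional mean of $\log M^{(k)}_{n+1}-\log M^{(k)}_n$ is
$$\gamma_n=\int m_{a_{nk}(x)}(x)\,\mu(dx).$$
Since $a_{nk}(x)$ maximizes $\hat m_{na}(x)$ over $a\le k$,
$$0\le\Gamma_k-\gamma_n\le2\sum_{a\le k}\int|\hat m_{na}-m_a|\,d\mu.$$
By (1), the right side tends to zero in mean. Hence the averages of the $\gamma_n$ tend to $\Gamma_k$ in mean. The increments of $\log M_n^{(k)}$ are bounded, so the law of large numbers for martingale differences completes the proof. $\square$

PROOF OF THEOREM 3. *(iv) implies (i).* Rescale so that $|g_j|\le1$. Take as bets the constant one and the functions $1+g_j/r$, where $j\ge1$ and $r\ge2$ are integers. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, the inequality $Pg_j>0$ implies that $P\log(1+g_j/r)>0$ for large $r$. Under any alternative, therefore, $\Gamma_k>0$ for some $k$.

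Use weights which are consistent for every design, and reject when $M_n\ge n$. By (3), the rejection probability under a null law is at most $1/n$. Under an alternative it tends to one, by Proposition 2 and the inequality $M_n\ge2^{-k}M_n^{(k)}$.

*(i) implies (ii).* Take any nonatomic design, $\alpha=0$ and $\beta=1$.

*(ii) implies (iii).* Suppose that $Q\in\mathcal P\cap\mathcal C$ and $Q\notin\mathcal F$. Apply Theorem 2 with $\delta<\beta-\alpha$ and $0<\mu(J)\le\varepsilon$. Then $K^*$ is an alternative with $\limsup_n\pi_n(K^*)<\beta$, contrary to (ii).

*(iii) implies (iv).* Suppose first that (D) holds. Then $\mathcal C$ is a closed convex subset of the separable space $L^1(\nu)$. By the Hahn–Banach theorem, for each $P\in\mathc P\setminus\mathcal C$ there is a bounded Borel function $g$ such that $Pg>0$ and $Qg\le0$ for all $Q\in\mathcal C$. The corresponding open sets $\{P':P'g>0\}$ cover $\mathcal P\setminus\mathcal C$. By Lindelöf's theorem countably many of them suffice, and (iv) follows.

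Suppose next that (W) holds. The same argument, with the weak topology and bounded continuous functions $g$, applies once $\mathcal C$ is known to be weakly closed. For this it is enough to show that the set of mixtures of members of $\mathcal F$ is weakly closed, since that set then equals $\mathcal C$.

Let $Q_k=\int P\,\Lambda_k(dP)$ converge weakly to $Q$, with each $\Lambda_k$ carried by $\mathcal F$. Choose compact sets $A_j$ such that $Q_k(A_j)\ge1-4^{-j}$ for all $k$. The set
$$\{P:\ P(A_j)\ge1-2^{-j}\text{ for all }j>i\}$$
is weakly compact. By Markov's inequality its $\Lambda_k$-measure is at least $1-2^{-i}$. So $\{\Lambda_k\}$ is tight. Any limit point $\Lambda$ is carried by the closed set $\mathcal F$ and satisfies $Q=\int P\,\Lambda(dP)$. $\square$

Corollary 1 follows, because the Hahn–Banach theorem shows that a closed convex set of either kind contains its hull.

**11. Proof of Theorem 4.** In this section (D) holds, and distributions are identified with their densities. Every bet satisfies $Qe\le1$ for all $Q\in\mathcal C$.

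The following lemma is needed (Delbaen and Schachermayer (1994), Lemma A1.1). If $z_1,z_2,\dots$ are nonnegative random variables, there are finite convex combinations $z_k'$ of $z_k,z_{k+1},\dots$ which converge almost surely in $[0,\infty]$.

PROPOSITION 3. *For every distribution $P$ with a density $p$, $I(P)$ is the supremum of $P\log e$ over all bets $e$.*

PROOF. Let $s$ be the supremum. If $Q\in\mathcal C$ has density $q$ and $D(P\,\|\,Q)<\infty$, Jensen's inequality gives
$$P\log e-D(P\,\|\,Q)=P\log(eq/p)\le\log Qe\le0.$$
So $s\le I(P)$. In proving the reverse inequality it may be assumed that $s<\infty$.

Let $Z$ be the closure of $\{q/p:q\in\mathcal C\}$ under convergence in $P$-probability. It is convex, and $Pz\le1$ for $z\in Z$ by Fatou's lemma. For $\varepsilon>0$ put
$$\Phi_\varepsilon(z)=P\log(z+\varepsilon).$$
This functional is concave. It is continuous on $Z$, because the variables $\log(z+\varepsilon)$, $z\in Z$, are uniformly integrable. The lemma, applied to a maximizing sequence, shows that $\Phi_\varepsilon$ attains its maximum at some $z_\varepsilon\in Z$.

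Let $z\in Z$ and $w=(z+\varepsilon)/(z_\varepsilon+\varepsilon)$. Maximality gives
$$P\big[t^{-1}\log(1+t(w-1))\big]\le0,\qquad0<t\le1.$$
The integrand is integrable at $t=1$ and increases to $w-1$ as $t\downarrow0$. Hence $Pw\le1$.

Put $e=1/(z_\varepsilon+\varepsilon)$ where $p>0$, and $e=0$ elsewhere. Taking $z=q/p$ shows that $Qe\le1$ for all $Q\in\mathcal C$. So $(1-\delta)e+\delta$ is a bet for each $\delta\in(0,1)$. It follows that $s\ge P\log e$, that is,
$$\Phi_\varepsilon(z_\varepsilon)\ge-s.$$

Apply the lemma to the sequence $z_{1/k}$, and let $z^*\in Z$ be the limit. For $k\ge j$,
$$\Phi_{1/j}(z_{1/k})\ge\Phi_{1/k}(z_{1/k})\ge-s.$$
By concavity and continuity, $\Phi_{1/j}(z^*)\ge-s$. Letting $j\to\infty$ gives $P\log z^*\ge-s$.

It remains to replace $z^*$ by a member of $\mathcal C$. Fix $\delta\in(0,1)$, and choose $q_k\in\mathcal C$ such that
$$P\big(q_k/p<(1-\delta)z^*\big)\le\delta4^{-k}.$$
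Since $\mathcal C$ is closed and convex, it contains
$$q=(1-\delta)q_1+\delta\sum_{k\ge2}2^{1-k}q_k.$$
Let $\tau$ be the first $k$ for which $q_k/p\ge(1-\delta)z^*$. Then $\tau$ is finite $P$-almost surely, and $P(\tau=k)\le\delta4^{1-k}$ for $k\ge2$. Keeping only the term of $q$ with index $\tau$ gives
$$P\log(q/p)\ge P\log z^*+2\log(1-\delta)-\sum_{k\ge2}\delta4^{1-k}\log(2^{k-1}/\delta).$$
The left side is at most $-I(P)$. Letting $\delta\to0$ yields $I(P)\le s$. $\square$

PROPOSITION 4. *Let $L$ be a law in the model with design $\mu$. Suppose that $\Pr(p_n\le t)\le t$ for all $t>0$ under every law with design $\mu$ whose kernel takes values in $\mathcal C$. Then $\limsup_n(-n^{-1}\log p_n)\le\Gamma$ almost surely under $L$.*

PROOF. Assume that $\Gamma<\infty$, and fix $\delta>0$. The set of all densities is a complete separable metric space under variation distance, and its Borel sets are those inherited from $\mathcal M$. On this space $D$ is jointly lower semicontinuous, and $I$ is lower semicontinuous by Proposition 3. Hence
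$$\{(x,Q)\in\mathbb R^d\times\mathcal C:\ D(K(x)\,\|\,Q)\le I(K(x))+\delta\}$$
is a Borel set, and its $x$-sections are nonempty.

By the Jankov–von Neumann theorem, such a set has a universally measurable selection (Kechris (1995), Theorem 18.1). After a change on a $\mu$-null set, the selection is a kernel with values in $\mathcal C$. The law $L'$ with this kernel and design $\mu$ satisfies $D(L\,\|\,L')\le\Gamma+\delta$.

Let $R_n=\prod_{i\le n}(dL/dL')(X_i,Y_i)$. Changing measure from $L$ to $L'$ shows that the event
$$p_n\le\exp(-n(\Gamma+3\delta)),\qquad R_n\le\exp(n(\Gamma+2\delta))$$
has probability at most $\exp(-n\delta)$ under $L$. By the strong law, the second inequality holds for all large $n$ almost surely. By the Borel–Cantelli lemma, the first holds only finitely often. Since $\delta$ is arbitrary, the result follows. $\square$

PROOF OF THEOREM 4. For each bet $e$, the function $P\mapsto P\log e$ is continuous on the separable space of densities. Apply Lindelöf's theorem to the sets $\{P:P\log e>t\}$ for each rational $t$. Together with Proposition 3, this yields bets $e_1\equiv1,e_2,\dots$ such that
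$$I(P)=\sup_aP\log e_a\quad\text{for all densities }P.$$
For these bets $\Gamma_k\uparrow\Gamma$, by monotone convergence.

Since $M_n\ge2^{-k}M_n^{(k)}$, Proposition 2 shows that $\Pr(n^{-1}\log M_n>t)\to1$ for each $t<\Gamma$. On the other hand, $EM_n\le1$ under every law whose kernel takes values in $\mathcal C$. So Proposition 4 applies to $p_n=1/M_n$. This proves (a).

For (b), apply Proposition 1 to the test which rejects when $p_n\le t$, with $J=\mathbb R^d$ and $\mathcal S=\mathcal F$. It shows that the inequality $\Pr(p_n\le t)\le t$ extends from kernels with values in $\mathcal F$ to kernels with values in $\mathcal C$. Proposition 4 completes the proof. $\square$

**12. Proof of Theorem 5.** The Tietze–Nakajima theorem is used in the following form (Klee (1951); see also Valentine (1964), Part IV). Let $\mathcal F$ be a closed connected subset of a normed space. If each point of $\mathcal F$ has a neighborhood $O$ such that all segments joining points of $\mathcal F\cap O$ lie in $\mathcal F$, then $\mathcal F$ is convex.

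Apply this in the space of finite signed measures. There is a $P_0\in\mathcal F$ such that every neighborhood of $P_0$ contains two members of $\mathcal F$ whose segment is not contained in $\mathcal F$.

Let $\mathcal K$ now be the set of continuous maps $K:[0,1]\to\mathcal F$ with $K(0)=P_0$. It is complete in the uniform metric, and each $\pi_n$ is continuous on it by (4). As in Section 9, Baire's theorem gives $K_0\in\mathcal K$, $r>0$ and $N$ such that
$$\pi_n(K)\le\alpha+\delta\quad\text{if }n\ge N,\ K\in\mathcal K\text{ and }\sup_x\|K(x)-K_0(x)\|\le r.\tag{6}$$

Choose a path connected neighborhood $\mathcal U$ of $P_0$ in $\mathcal F$ with diameter at most $r$. Choose $t\in(0,\frac14)$ such that $K_0$ maps $[0,4t]$ into $\mathcal U$. Choose $P_1,P_2\in\mathcal U$ whose segment is not contained in $\mathcal F$. Define $K^*$ to equal $K_0$ off $(t,4t)$, and on $[t,4t]$ as follows:

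- on $[t,2t]$ it follows a path in $\mathcal U$ from $K_0(t)$ to $P_1$;
- on $J=[2t,3t]$ it moves linearly from $P_1$ to $P_2$;
- on $[3t,4t]$ it follows a path in $\mathcal U$ from $P_2$ to $K_0(4t)$.

Then $K^*$ is continuous and takes values in $\mathcal P$. Since $\mathcal F$ is closed, $K^*$ lies outside $\mathcal F$ on an open interval. So it is an alternative.

Fix $n\ge N$ and $\eta>0$. Proposition 1 with $\mathcal S=\{P_1,P_2\}$ gives a kernel $K'$ which equals $K^*$ off $J$, takes only the values $P_1$ and $P_2$ on $J$, and satisfies $\pi_n(K')\ge\pi_n(K^*)-\eta$.

Approximate the subset of $J$ on which $K'=P_1$ by a finite union of intervals. Then bridge each of the finitely many jumps by a path in $\mathcal U$ run over a very short subinterval of $J$. This produces a kernel $K''\in\mathcal K$ which differs from $K'$ only on a subset of $J$ of measure at most $\eta/n$.

Both $K''$ and $K_0$ map $[t,4t]$ into $\mathcal U$, and they agree elsewhere. So (6) applies to $K''$, and by (4)
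$$\pi_n(K^*)\le\pi_n(K'')+2\eta\le\alpha+\delta+2\eta.$$
Let $\eta\to0$. $\square$

**13. Proof of Theorem 6.** Write $\mathcal F_t=\{P\in\mathcal P:T(P)=t\}$.

Suppose that some $\mathcal F_t$ is not convex. Then some mixture $Q$ of its members lies in $\mathcal P$ and has $T(Q)\ne t$. Let the rejection probabilities of a sequence of tests tend to zero under every null law. Apply Theorem 2 to $\mathcal F_t$ and a nonatomic design, with $\alpha=0$, $\delta=\frac12$ and $0<\mu(J)\le\min(\varepsilon,\frac12)$. The variable $T(K^*(X))$ takes each of the values $t$ and $T(Q)$ with positive probability, yet $\limsup_n\pi_n(K^*)\le\frac12$. So the tests are not consistent.

Suppose now that every $\mathcal F_t$ is convex. A mixture of members of $\mathcal F_t$ belongs to $\mathcal P$. By the law of large numbers, it is a weak limit of finite averages of members of $\mathcal F_t$. By continuity of $T$, it therefore belongs to $\mathcal F_t$.

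Let $A_1,A_2,\dots$ enumerate the half-open dyadic cubes in $\mathbb R^d$, and let $f_1\equiv1,f_2,\dots$ be as in Section 6. For any two laws of $(X,Y)$ put
$$\Delta(L,L')=\sum_{i,j}2^{-i-j}\Big|\int1_{A_i}(x)f_j(y)\,(L-L')(dx,dy)\Big|.$$
The empirical distribution $\hat L_n$ of a sample from $L$ satisfies $E\Delta(\hat L_n,L)\le n^{-1/2}$.

Reject when the $\Delta$-distance from $\hat L_n$ to the set of null laws exceeds $n^{-1/4}$. This distance is a continuous function of countably many sample means, so the test is measurable. By Markov's inequality, its rejection probability is at most $n^{-1/4}$ under every null law. The rejection probability tends to one under every law at positive distance from the null laws. It remains to show that a law $L$ in the model is null whenever $\Delta(L_k,L)\to0$ for some null laws $L_k$.

For a dyadic cube $A$ having positive probability under $L$, let $P_A$ and $P_{k,A}$ be the distributions of $Y$ given $X\in A$ under $L$ and $L_k$. The latter is defined for large $k$. Both belong to $\mathcal P$, and $P_{k,A}\to P_A$ weakly.

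Since level sets contain the mixtures of their members, $T(P_{k,A})=T(P_{k,A'})$ for any two such cubes $A$ and $A'$. By continuity, $T(P_A)=T(P_{A'})$. Call this common value $t$.

Let $A(m,x)$ be the dyadic cube of side $2^{-m}$ which contains $x$. By the martingale convergence theorem, almost surely
$$P_{A(m,X)}f_j\to K(X)f_j\quad\text{for all }j.$$
Hence $P_{A(m,X)}\to K(X)$ weakly, and $T(K(X))=t$ almost surely. Thus $L$ is null. $\square$
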